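\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\mi}{\mathrm{MI}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\begin{center}
{\large\bf Minimax rates for causal risks with a confounder missing not at random and normal linear outcomes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Multiple imputation of a confounder that is missing not at random typically relies on parametric models for the outcome, the treatment, the confounder and the missingness. This article determines the cost of dropping the last three. We assume one incomplete confounder whose density has a known normal envelope, outcome-independent missingness, and a normal linear outcome model with nonzero slopes. The average causal effect remains root-$n$ estimable. The causal risk difference, risk ratio and odds ratio for an outcome below a threshold do so only if the two arms have the same signal-to-noise ratio. Otherwise their minimax rate is exactly $n^{-\kappa/2}(\log n)^{-(2+\kappa)/4}$, with an explicit $\kappa\in(0,1)$. The lower bound covers every imputation method, and it comes from departures that no model diagnostic can detect. When the other covariates are categorical, we construct an imputation procedure that attains this rate at all thresholds simultaneously, with any fixed number of imputations.

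\vspace{9pt}
\noindent{\it Key words and phrases:}
Deconvolution; Hermite function; Model diagnosis; Multiple imputation; Outcome-independent missingness.
\end{quotation}

\section{Introduction}

Confounders in observational studies are often incomplete. For a variable such as income, the chance that a value is missing may depend on the value itself, so that the data are missing not at random (MNAR). Multiple imputation (MI; \citealp{rubin}) is attractive here because one set of completed files can serve many analyses. Its classical large-sample theory assumes a parametric imputation model \citep{wangrobins}.

\citet{guanyang} propose root-$n$ inference after MI for a wide class of causal estimators. They extend their method to nonlinear estimands, such as the causal risk ratio and odds ratio, and to confounders that are MNAR. For the latter, their Corollary 2 asks for correct parametric models of the outcome, the propensity score, the confounder and the missingness, and their Remark 1 suggests checking the models after imputation. The last three models are not needed for identification. If missingness is independent of the outcome given the treatment and the confounders, a completeness condition identifies the full data distribution \citep{ywd}. One may therefore hope that a more flexible imputer could dispense with them and keep the root-$n$ rate.

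In this article, we show that this is impossible for causal risks, and we find the best rate that remains. We keep the normal linear outcome model from the simulations of \citet{guanyang}, with one incomplete confounder, and study the probability that a potential outcome falls below a threshold. The obstruction comes from having two arms. The outcome in each arm is a noisy measurement of the missing confounder. To predict the risk that nonrespondents in the noisier arm would have had in the other arm, one must remove part of the noise. Unless the arms are equally noisy, one of the two counterfactual risks always requires this step.

We establish three results for a confounder whose density has a known normal envelope. First, no procedure converges faster than $n^{-\kappa/2}(\log n)^{-(2+\kappa)/4}$, where $\kappa$ is given in (\ref{eq:rate}). This bound is local, and it holds even if the outcome parameters are known. Second, a series estimator attains the bound, including its logarithmic factor, with unknown outcome parameters. Third, if the fully observed covariates are categorical, the bound is attained by MI followed by the ordinary outcome regression estimator. Around the MNAR simulation design of \citet{guanyang}, the lower bound gives undetectable changes in the log risk ratio that are asymptotically larger than $n^{-0.22}$.

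Earlier work on this missingness mechanism and its relatives has concentrated on identification \citep{ywd,zuo} and on root-$n$ estimation under further conditions \citep{sunliu,shan}. The closest result is that of \citet{lmt}. Building on \citet{severini}, they show that root-$n$ estimation with a shadow variable requires a solution to a representer equation, and they give an estimator when a solution exists. Their criterion does not say what is attainable when it fails, which is the question we answer. \citet{bucker} studies a shadow variable whose relevance vanishes, whereas ours has fixed strength in both arms.

Our tools come from Gaussian deconvolution, where polynomial rates for very smooth targets are familiar \citep{butucea}. Hermite expansions were used there by \citet{kim} and \citet{wager}. In particular, \citet{pw} used the Gaussian diagonalization behind Lemma \ref{lem:svd} to bound empirical Bayes regret from below. The principle that two-point bounds are sharp for linear functionals over convex classes is due to \citet{donoho}. To our knowledge, the exact rate for causal risks and its attainment by imputation are new.

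Section \ref{sec:background} sets out the model. Section \ref{sec:lower} gives the lower bound and its consequences, and Section \ref{sec:upper} constructs the two optimal procedures. Section \ref{sec:ext} treats quantile effects and smooth nuisance functions. Section \ref{sec:app} evaluates the bound in the design of \citet{guanyang}, and Section \ref{sec:conclusion} lists what remains open. The proofs are in the supplementary materials at the end.

\section{Background\label{sec:background}}

\subsection{General setup}

Let $A\in\{0,1\}$ be the treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $Y=Y(A)$. The confounders are $X=(V^{\T},U)^{\T}$. The vector $V$ is always observed and has first component one. The scalar $U$ is observed if $R=1$ and missing if $R=0$. The data are $n$ independent copies of $(V,A,Y,R,RU)$.

\begin{assumption}[Outcome model]\label{a:outcome}
For $a=0,1$, the distribution of $Y(a)$ given $(X,A,R)$ is $\N(\beta_a^{\T}V+b_aU,\sigma_a^2)$, with $b_a\neq0$ and $\sigma_a>0$.
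\end{assumption}

Assumption \ref{a:outcome} includes treatment ignorability and outcome-independent missingness. For our purposes, a distribution $\pr$ is specified by $\theta=(\beta_a,b_a,\sigma_a)_{a=0,1}$ and by the distribution $G$ of $(X,A,R)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The counterfactual risk at a threshold $y$ is
\[
F_a(y)=\pr\{Y(a)\le y\}=\E\{\mu_a(y,X)\},\qquad
\mu_a(y,X)=\Phi\left(\frac{y-\beta_a^{\T}V-b_aU}{\sigma_a}\right).
\]
We fix $y$ and consider the estimand
\[
\tau=\tau(\pr)=g\{F_1(y)\}-g\{F_0(y)\},
\]
where $g$ is continuously differentiable on $(0,1)$ and $g'$ has no zeros. The identity, logarithm and logit give the risk difference, log risk ratio and log odds ratio.

In place of parametric models for $G$, we fix a reference density $\phi_*(u\mid v)=\omega^{-1}\phi\{(u-\eta^{\T}v)/\omega\}$ and a constant $K$.

\begin{assumption}[Normal envelope]\label{a:class}
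The density of $U$ given $V$ satisfies $f(u\mid v)\le K\phi_*(u\mid v)$. Also, $\E\|V\|^4\le K$, and the eigenvalues of $\E\{1(A=a)RXX^{\T}\}$ are at least $1/K$ for $a=0,1$.
\end{assumption}

Let $\mathcal P_\theta$ be the class of distributions with outcome parameter $\theta$ that satisfy Assumptions \ref{a:outcome} and \ref{a:class}. Our procedures may use $(\eta,\omega,K)$, but not $\theta$. We say that $\Delta_n=O_\pr(r_n)$ uniformly over a class if $\lim_{M\to\infty}\limsup_n\sup_\pr\pr(|\Delta_n|>Mr_n)=0$.

\subsection{The outcome as a measurement of the confounder}

Least squares on the complete cases estimates $\theta$ at the root-$n$ rate. For every unit, $\tilde U=(Y-\beta_A^{\T}V)/b_A$ equals $U$ plus a centered normal error with variance $\sigma_A^2/b_A^2$. This settles two cases.

\begin{example}[Average causal effect]\label{ex:ace}
We have $\E\{Y(1)-Y(0)\}=(\beta_1-\beta_0)^{\T}\E(V)+(b_1-b_0)\E(\tilde U)$. Substituting sample means and the least squares estimates gives an error $O_\pr(n^{-1/2})$ uniformly over $\mathcal P_\theta$. This is an instance of the linear representer in \citet{lmt}.
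\end{example}

\begin{example}[Normal confounder model]
Suppose that $U\mid V\sim\N(\eta_0^{\T}V,\omega_0^2)$ with unknown parameters. Then $\E\{V(\tilde U-\eta_0^{\T}V)\}=0$ and $\omega_0^2=\E\{(\tilde U-\eta_0^{\T}V)^2-\sigma_A^2/b_A^2\}$. The method of moments estimates $(\eta_0,\omega_0)$, and hence $\tau$, at the root-$n$ rate.
\end{example}

To describe the rate for $\tau$ over $\mathcal P_\theta$, define the noise fractions
\[
s_a=\frac{\sigma_a^2}{\sigma_a^2+\omega^2b_a^2},\qquad s=\min(s_0,s_1),\qquad t=\max(s_0,s_1).
\]
Thus $1-s_a$ is the partial $R^2$ of the confounder in arm $a$ under the reference density, and $s=t$ if and only if $|b_0|/\sigma_0=|b_1|/\sigma_1$. When $s<t$, let $a^*$ be the arm with $s_{a^*}=t$, and put
\begin{equation}\label{eq:rate}
\kappa=\frac{\artanh\big[s/\{t(2-t)\}^{1/2}\big]}{\artanh\big[t/\{t(2-t)\}^{1/2}\big]}\in(0,1),
\qquad r_n=n^{-\kappa/2}(\log n)^{-(2+\kappa)/4}.
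\end{equation}

\section{A Lower Bound for All Imputation Methods\label{sec:lower}}

\subsection{The local bound}

Imputed data sets are randomized functions of the observed data, and so is everything computed from them. We therefore allow all estimators, intervals and tests to be randomized. The bound holds around any distribution $\pr_0$ whose nonrespondents in the noisier arm have a normal component.

\begin{assumption}[Normal component]\label{a:lower}
There is a function $\zeta\ge0$ with $\E_0\{\zeta(V)\}>0$ such that the joint density of $(U,A,R)$ given $V$ satisfies
\[
f_0(u,A=a^*,R=0\mid v)\ge\zeta(v)\phi_*(u\mid v).
\]
\end{assumption}

Assumption \ref{a:lower} holds if $U$ has the reference density and $\pr_0(A=a^*,R=0\mid X)$ is bounded away from zero. It also holds in normal--probit models after reducing $\omega$, as Section \ref{sec:app} illustrates.

\begin{theorem}\label{th:lower}
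Suppose that $s<t$ and that $\pr_0$ satisfies Assumptions \ref{a:outcome} and \ref{a:lower}. There are constants $c_0>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $\epsilon\in(0,1/2]$, there is a distribution $\pr_{n,\epsilon}$ satisfying Assumption \ref{a:outcome}, with the same $\theta$ and the same distribution of $(V,A,R)$ as $\pr_0$, such that
\begin{enumerate}
\item[(i)] $|dG_{n,\epsilon}/dG_0-1|\le\epsilon$;
\item[(ii)] the two distributions of the observed sample of size $n$ are within $\epsilon$ in total variation;
\item[(iii)] $|\tau(\pr_{n,\epsilon})-\tau(\pr_0)|\ge c_0\epsilon r_n$.
\end{enumerate}
Consequently, every estimator $\hat\tau_n$ satisfies
\begin{equation}\label{eq:twopoint}
\max_{\pr\in\{\pr_0,\pr_{n,\epsilon}\}}\pr\{|\hat\tau_n-\tau(\pr)|\ge c_0\epsilon r_n/2\}\ge(1-\epsilon)/2.
\end{equation}
\end{theorem}

By (i), the confounder density, the propensity score and the response probability each change by a uniformly small factor. If $\pr_0$ has strict overlap and response probabilities bounded away from zero, so does $\pr_{n,\epsilon}$. The slow rate is therefore not caused by a failure of positivity.

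\subsection{Consequences for inference with MI}

The first consequence concerns intervals from a parametric imputation model that has passed a diagnostic check.

\begin{corollary}\label{cor:diag}
Under the conditions of Theorem \ref{th:lower}, let $\pr_n=\pr_{n,1/\log n}$. If both endpoints of an interval are $\tau(\pr_0)+O_{\pr_0}(n^{-1/2})$, then its probability of covering $\tau(\pr_n)$ under $\pr_n$ tends to zero. For every test based on the observed or imputed data, the rejection probabilities under $\pr_n$ and $\pr_0$ differ by at most $1/\log n$.
\end{corollary}

Limit theorems for MI are usually stated at a fixed distribution. The second consequence shows that giving up uniformity does not help. Let $\mathcal B$ consist of the distributions with outcome parameter $\theta$ and $dG/dG_0=1+h$, where $\E_0(h\mid V)=0$ and $\|h\|_\infty<1/2$. We give $\mathcal B$ the metric induced by $\|h\|_\infty$.

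\begin{corollary}\label{cor:pointwise}
Under the conditions of Theorem \ref{th:lower}, let $0<r_n'=o(r_n)$. For every sequence of estimators, the set of $\pr\in\mathcal B$ at which $\hat\tau_n-\tau(\pr)=O_\pr(r_n')$ is of the first Baire category. In particular, root-$n$ consistency fails on a dense set of fixed distributions in $\mathcal B$.
\end{corollary}

\section{Attaining the Lower Bound\label{sec:upper}}

\subsection{A Hermite representation}

In this section and in the proofs, we replace $U$ by $(U-\eta^{\T}V)/\omega$, so that $\phi_*=\phi$. We also take $b_0,b_1>0$. A negative slope is handled by changing the sign of the outcome in that arm, which replaces $F_a(y)$ by $1-F_a(-y)$. Define
\[
W=\frac{Y-\beta_A^{\T}V}{(b_A^2+\sigma_A^2)^{1/2}},\qquad
z_a(v)=\frac{y-\beta_a^{\T}v}{(b_a^2+\sigma_a^2)^{1/2}}.
\]
In arm $a$, we have $W=(1-s_a)^{1/2}U+s_a^{1/2}\xi$, where $\xi$ is standard normal and independent of $(X,A,R)$. For $0\le d<1$, let
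\[
T_dw(z)=\E\big[w\{(1-d)^{1/2}z+d^{1/2}\xi\}\big].
\]
The operator $T_d$ is a self-adjoint contraction on $L^2(\phi)$, whose norm we denote by $\|\cdot\|_\phi$. Also, $T_dT_{d'}=T_{d''}$ with $1-d''=(1-d)(1-d')$. If $U$ has subdensity $w\phi$ in arm $a$, then $W$ has subdensity $(T_{s_a}w)\phi$. From the nonrespondents in arm $a^*$ we thus learn about $T_tw$, whereas their risk under the other treatment is
\[
\Lambda_z(w)=\int_{-\infty}^z(T_sw)(x)\phi(x)\,dx.
\]

Let $H_k$, $k\ge0$, be the orthonormal Hermite polynomials in $L^2(\phi)$, and let $\chi_k=H_k\phi^{1/2}$. To a noise fraction $t\in(0,1)$ we attach the constants
\[
\alpha=\{t(2-t)\}^{-1/2},\quad
\rho=\Big(\frac{1-\alpha t}{1+\alpha t}\Big)^{1/2},\quad
\ell=\{\alpha(2-t)\}^{1/2},\quad
B=\frac{\{\pi(2-t)\}^{-1/4}}{(1+\alpha t)^{1/2}},
\]
and the functions
\[
e_k(u)=(2\alpha)^{1/4}\chi_k\{(2\alpha)^{1/2}u\},\qquad
\psi_k(z)=\ell^{1/2}\chi_k(\ell z)\phi(z)^{-1/2}.
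\]
These form orthonormal bases of $L^2(du)$ and $L^2(\phi)$, respectively. Write $\langle e_k,w\rangle=\int e_kw\,du$.

\begin{lemma}\label{lem:svd}
We have $T_te_k=B\rho^k\psi_k$. For every bounded $w$,
\begin{equation}\label{eq:dual}
q_k(w):=\int\psi_k(T_tw)\phi=B\rho^k\langle e_k,w\rangle,\qquad
|\langle e_k,w\rangle|\le C(k+1)^{1/4}\|w\|_\infty.
\end{equation}
If $0<s<t$, then also
\begin{equation}\label{eq:series}
\Lambda_z(w)=\sum_{k\ge0}\Lambda_z(e_k)\langle e_k,w\rangle,\qquad
\sup_z|\Lambda_z(e_k)|\le C\rho^{\kappa k}(k+1)^{-3/4}.
\end{equation}
The constant $C$ is locally bounded in $(s,t)$.
\end{lemma}

Lemma \ref{lem:svd} explains the exponent. The $k$th coefficient of $w$ enters the data with weight $\rho^k$, and it enters the risk with a weight of about $\rho^{\kappa k}$. Let $N$ be the smallest positive integer with $N^{1/4}\rho^N\le n^{-1/2}$. Then
\begin{equation}\label{eq:N}
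N\asymp\log n,\qquad N^{1/4}\rho^N\asymp n^{-1/2},\qquad N^{-1/2}\rho^{\kappa N}\asymp r_n.
\end{equation}

\subsection{A series estimator}

For a nonrespondent in arm $a'$, define the predicted risk under treatment $a$ by
\[
h_{aa'}(z,W)=
\begin{cases}
T_d1_{(-\infty,z]}(W),\quad d=(s_a-s_{a'})/(1-s_{a'}), & \text{if } s_{a'}\le s_a,\\[3pt]
\sum_{k=0}^N B^{-1}\rho^{-k}\Lambda_z(e_k)\psi_k(W), & \text{if } s_{a'}>s_a.
\end{cases}
\]
\begin{description}
\item[Step 1.] Estimate $\theta$ by least squares on the complete cases of each arm, and round every component to the nearest multiple of $n^{-1/2}$. Call the result $\tilde\theta$. If $|\tilde s_0-\tilde s_1|\le n^{-1/4}$, replace $\tilde\sigma_1$ by $\tilde\sigma_0|\tilde b_1/\tilde b_0|$, which makes the noise fractions equal.
\item[Step 2.] With $\tilde\theta$ in place of $\theta$, compute
\[
\hat F_a(y)=\frac1n\sum_{i=1}^n\big[R_i\mu_a(y,X_i)+(1-R_i)h_{aA_i}\{z_a(V_i),W_i\}\big]
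\]
and $\hat\tau=g\{\hat F_1(y)\}-g\{\hat F_0(y)\}$.
\end{description}
If a step is undefined, which happens with probability tending to zero, the estimate is set arbitrarily.

\begin{theorem}\label{th:upper}
Fix $\theta$. Uniformly over $\mathcal P_\theta$, we have $\hat\tau-\tau=O_\pr(r_n)$ if $s<t$, and $\hat\tau-\tau=O_\pr(n^{-1/2})$ if $s=t$.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Suppose that $s<t$ and that some $\pr_0\in\mathcal P_\theta$ satisfies Assumption \ref{a:lower}, as well as Assumption \ref{a:class} with $K/2$ in place of $K$. Then $r_n$ is the minimax rate in probability for $\tau$ over $\mathcal P_\theta$, whether or not $\theta$ is known.
\end{corollary}

Such a $\pr_0$ exists for all large $K$. For example, take a bounded $V$ with $\E(VV^{\T})$ nonsingular, give $U$ the reference density, and let $A$ and $R$ be independent fair coins.

\begin{remark}
The choice of basis matters. Balancing the usual bias and variance bounds for a Fourier cutoff gives $s(1-t)/\{t(1-s)\}$ in place of $\kappa$. For the eigenfunctions $H_k$ of $T_t$, it gives $\log(1-s)/\log(1-t)$. At $s=1/5$ and $t=1/2$, these values are $0.250$ and $0.322$, while $\kappa=0.357$.
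\end{remark}

\subsection{Multiple imputation at the optimal rate}

The series estimator is built for one threshold, and its predicted risks need not lie in $[0,1]$. An imputer must instead release actual values of $U$ without knowing the threshold. We now show that this costs nothing in rate when $V$ takes values in a fixed finite set $\mathcal V$.

\begin{description}
\item[Step MI-1.] Compute $\tilde\theta$ as in Step 1 and use it in place of $\theta$. Divide the sample into two halves.
\item[Step MI-2.] For each half $I$ and each cell $(v,a)\in\mathcal V\times\{0,1\}$, take $\psi_k$, $q_k$ and $N$ attached to the noise fraction $s_a$. Compute
\[
\hat q_k=|I|^{-1}\sum_{i\in I}1(V_i=v,A_i=a,R_i=0)\psi_k(W_i).
\]
Among step functions with $n^{-1}\le w\le K$, choose $\hat w$ to minimize
\[
D(w)=\max_{0\le k\le N}\frac{|\hat q_k-q_k(w)|}{N+1-k}
\]
to within $n^{-1}$.
\item[Step MI-3.] For each nonrespondent $i$ in the same cell of the other half, draw $m$ independent values from the density proportional to
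\[
\hat w(u)\,\phi(u)\,\phi\{(Y_i-\beta_a^{\T}v-b_au)/\sigma_a\}.
\]
\item[Step MI-4.] In each completed data set, the analyst refits the outcome model by least squares and averages the fitted $\mu_a(y,X_i)$ over all units. Let $\hat F_{a,\mi}(y)$ be the mean of the $m$ results.
\end{description}
Step MI-2 is a linear program on any fixed partition, and a measurable choice is obtained by using rational knots and values. Its weights enforce the closest fit at the highest retained degrees, which dominate the error. The imputations are drawn at a fitted model, with no posterior draw of parameters.

\begin{theorem}\label{th:mi}
Fix $\theta$ with $s<t$, a finite set $\mathcal V$ and $m\ge1$. Uniformly over the distributions in $\mathcal P_\theta$ with $V\in\mathcal V$,
\[
\max_{a=0,1}\ \sup_{y\in\mathbb R}|\hat F_{a,\mi}(y)-F_a(y)|=O_\pr(r_n).
\]
\end{theorem}

The alternatives in Theorem \ref{th:lower} preserve the distribution of $V$. Hence this rate is optimal, even at a single threshold, whenever the $\pr_0$ in Corollary \ref{cor:minimax} can be chosen with $V\in\mathcal V$.

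\section{Extensions\label{sec:ext}}

\subsection{Quantile effects}

Consider $F_1^{-1}(p)-F_0^{-1}(p)$ for a fixed $p\in(0,1)$. Both over $\mathcal P_\theta$ and over the alternatives in Theorem \ref{th:lower}, $X$ is uniformly tight. The quantiles are therefore bounded, and the normal mixture densities $F_a'$ are uniformly bounded above and, on compact sets, away from zero. Theorem \ref{th:mi} thus gives the rate $r_n$ for categorical $V$.

For the lower bound, apply Theorem \ref{th:lower} with $y$ equal to the $p$th quantile of $Y(1-a^*)$ under $\pr_0$. By (\ref{eq:shift}) in its proof, that quantile moves by at least a multiple of $\epsilon r_n$, while the quantile in the other arm moves by $O(\epsilon n^{-1/2})$. So Theorem \ref{th:lower} also holds for the quantile effect.

\subsection{Smooth nuisance functions}

The perturbation in Theorem \ref{th:lower} has the form $\delta\epsilon\zeta(v)\phi(u)h_n(v,u)$, where $\delta$ is a constant. Each partial derivative of $h_n$ is bounded by a power of $\log n$, as shown at the end of the proof. If $\zeta$ has bounded derivatives, taking $\epsilon$ to be a negative power of $\log n$ makes the perturbation tend to zero together with any fixed number of its derivatives. Bounds on finitely many derivatives of $f(u,a,r\mid v)$, if $\pr_0$ satisfies them strictly, can therefore improve the rate by logarithmic factors only.

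\section{An application\label{sec:app}}

We evaluate the lower bound at scenario (b) of \citet[Section 6]{guanyang}. There $V=(1,X_{[1]})^{\T}$, and $U=X_{[2]}$ is $\N(0.2X_{[1]},0.96)$ given $X_{[1]}$. The outcome parameters include $b_0=2$, $b_1=1$ and $\sigma_0=\sigma_1=1$, so $a^*=1$. At $X_{[1]}=x$, the density $f_0(u,A=1,R=0\mid v)$ is a constant multiple of
\[
\exp\{-(u-0.2x)^2/1.92\}\,\Phi(-0.2+0.3x+0.4u)\,\Phi(-0.2-u).
\]
Uniformly for $|x|\le1$, the quantity $-2u^{-2}\log f_0$ tends to $25/24+1$ as $u\to\infty$, and to $25/24+0.16$ as $u\to-\infty$. Both limits are below $25/12$. Hence Assumption \ref{a:lower} holds with $\eta=0$, $\omega^2=12/25$ and $\zeta$ a small multiple of $1(|x|\le1)$. This gives
\[
s=\frac{25}{73},\qquad t=\frac{25}{37},\qquad \kappa=\frac{\log(348/163)}{\log6}\approx0.423.
\]

Take $\epsilon=1/\log n$. The resulting distributions keep the outcome model and outcome-independent missingness exactly, and no test can distinguish them from scenario (b) asymptotically. Yet, for a given threshold and all large $n$, they change the log risk ratio by more than $n^{-0.22}$. Assumption \ref{a:class} fails at this value of $\omega$, so we do not claim that this exponent is exact for the design. The simulations of \citet{guanyang} concern the average causal effect, which by Example \ref{ex:ace} is not subject to the bound.

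\section{Conclusion\label{sec:conclusion}}

With a confounder that is MNAR, the parametric parts of an imputation model can be unnecessary for identification and still determine the rate of convergence. Under a normal linear outcome model and a known normal envelope, dropping the other three models leaves the average causal effect at the root-$n$ rate. It slows causal risks to $r_n$ unless the two arms have equal signal-to-noise ratios.

Our results concern rates, and the constants may make the loss modest in moderate samples. We have not treated the case in which a propensity score model is retained, since our alternatives perturb the propensity score. It also remains to adapt to an unknown envelope and to extend Theorem \ref{th:mi} to continuous $V$.

\section*{Supplementary materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

Below, $c$ and $C$ are positive constants that do not depend on $n$, $k$ or $\epsilon$.

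\subsection*{S1. Hermite functions}

We use the classical identities \citep[Section 5.5]{szego}, which in our normalization read $\sum_kH_k(x)\lambda^k/(k!)^{1/2}=\exp(\lambda x-\lambda^2/2)$ and
\begin{equation}\label{eq:hermite}
\begin{gathered}
k^{1/2}\chi_{k-1}=x\chi_k/2+\chi_k',\qquad (k+1)^{1/2}\chi_{k+1}=x\chi_k/2-\chi_k',\\
\chi_k''=(x^2/4-k-1/2)\chi_k.
\end{gathered}
\end{equation}
The next estimates are of a standard type, and we prove them for completeness.

\begin{lemma}\label{lem:hermite}
(a) $\|\chi_k'\|_\infty+\int|\chi_k|\le C(k+1)^{1/4}$.

(b) If $\gamma$ is a polynomial times $\exp(-\nu x^2)$ with $\nu>0$, then $\sup_z|\int_{-\infty}^z\chi_k\gamma|\le C(k+1)^{-3/4}$, with $C$ locally bounded in $\nu$.

(c) On any bounded interval, $\chi_k^2+\chi_{k+1}^2\ge ck^{-1/2}$ for all large $k$.
\end{lemma}

\begin{proof}
Let $E_k=(\chi_k')^2+(k+1/2-x^2/4)\chi_k^2$. By (\ref{eq:hermite}), $E_k'=-x\chi_k^2/2$, so $E_k\le E_k(0)$. We have $H_{2j}(0)^2=4^{-j}\binom{2j}{j}$ and $H_{2j+1}'(0)^2=(2j+1)H_{2j}(0)^2$. Parity and Stirling's formula therefore give $E_k(0)\asymp(k+1)^{1/2}$.

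At a maximizer of $|\chi_k'|$ we have $\chi_k''=0$, and hence $(\chi_k')^2=E_k\le E_k(0)$. Next, $\int x^2\chi_k^2=2k+1$. The Cauchy--Schwarz inequality with weight $1+x^2/(k+1)$ gives $(\int|\chi_k|)^2\le3\pi(k+1)^{1/2}$. This proves (a).

The differential equation and integration by parts give
\[
(k+1/2)\int_{-\infty}^z\chi_k\gamma=\frac14\int_{-\infty}^zx^2\chi_k\gamma-\chi_k'(z)\gamma(z)+\int_{-\infty}^z\chi_k'\gamma'.
\]
The first term is bounded by the Cauchy--Schwarz inequality, and the others are $O\{(k+1)^{1/4}\}$ by (a). This proves (b).

For $|x|\le L$, the formula for $E_k'$ gives $E_k(x)\ge E_k(0)-L/2$. The second identity in (\ref{eq:hermite}) gives $E_k(x)\le C(k+1)\{\chi_k(x)^2+\chi_{k+1}(x)^2\}$. This proves (c).
\end{proof}

\subsection*{S2. Proof of Lemma \ref{lem:svd}}

Let $0<d\le t$, so that $\alpha d<1$. For $U\sim\N(\mu,d)$, completing the square gives
\[
\E\exp\Big\{(2\alpha)^{1/2}\lambda U-\frac{\lambda^2}2-\frac{\alpha U^2}2\Big\}
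=(1+\alpha d)^{-1/2}\exp\Big\{\frac{2(2\alpha)^{1/2}\lambda\mu-(1-\alpha d)\lambda^2-\alpha\mu^2}{2(1+\alpha d)}\Big\}.
\]
Put $\mu=(1-d)^{1/2}z$ and compare the coefficients of $\lambda^k$. This yields
\begin{equation}\label{eq:Td}
T_de_k(z)=(2\alpha)^{1/4}(1+\alpha d)^{-1/2}\rho_d^k\,\chi_k(\ell_dz)\exp(\nu_dz^2),
\end{equation}
where
\[
\rho_d^2=\frac{1-\alpha d}{1+\alpha d},\qquad
\ell_d^2=\frac{2\alpha(1-d)}{1-\alpha^2d^2},\qquad
\nu_d=\frac{\alpha^2d(1-d)}{2(1-\alpha^2d^2)}.
\]
The inequality $\nu_d\le1/4$ is equivalent to $\alpha^2d(2-d)\le1$. It therefore holds, with equality at $d=t$. Since $\rho_t=\rho$ and $\ell_t=\ell$, we obtain $T_te_k=B\rho^k\psi_k$.

The operator $T_t$ is bounded from $L^2(du)$ to $L^2(\phi)$. Expanding $w$ in the basis $e_k$ proves the identity in (\ref{eq:dual}) for $w\in L^2(du)$. For bounded $w$, apply this to $w1_{[-L,L]}$ and let $L\to\infty$ by dominated convergence. The inequality in (\ref{eq:dual}) follows from Lemma \ref{lem:hermite}(a).

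Because $\log\rho_d=-\artanh(\alpha d)$, we have $\rho_s=\rho^\kappa$. By (\ref{eq:Td}), for a constant $B_1>0$ continuous in $(s,t)$,
\begin{equation}\label{eq:coef}
\Lambda_z(e_k)=B_1\rho^{\kappa k}\int_{-\infty}^{\ell_sz}\chi_k\gamma,\qquad
\gamma(x)=\exp\{-(1/2-\nu_s)x^2/\ell_s^2\}.
\end{equation}
Lemma \ref{lem:hermite}(b) now gives the bound in (\ref{eq:series}). Finally, self-adjointness gives $\Lambda_z(w)=\langle\phi T_s1_{(-\infty,z]},w\rangle$. The function $\phi T_s1_{(-\infty,z]}$ has the expansion $\sum_k\Lambda_z(e_k)e_k$ in $L^2(du)$. By the bounds just proved, this series also converges absolutely in $L^1(du)$, so it can be integrated against any bounded $w$. \qed

\subsection*{S3. Proof of Theorem \ref{th:lower}}

\emph{Bounded perturbations.} For $k\ge1$, let
\[
w_k=k^{-1/4}\{k^{1/2}e_{k-1}-(k+1)^{1/2}e_{k+1}\}.
\]
By (\ref{eq:hermite}), $w_k(u)=2k^{-1/4}(2\alpha)^{1/4}\chi_k'\{(2\alpha)^{1/2}u\}$, so $\|w_k\|_\infty\le C$ by Lemma \ref{lem:hermite}(a). The two coefficients of $w_k$ thus have the largest order allowed by (\ref{eq:dual}), which is what makes the logarithmic factor sharp. Let $\bar w_k=\int w_k\phi=\int(T_tw_k)\phi$. Lemma \ref{lem:svd} and (\ref{eq:N}) give
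\begin{equation}\label{eq:invisible}
|\bar w_k|\le\|T_tw_k\|_\phi\le Ck^{1/4}\rho^k\le Cn^{-1/2}\qquad(k=N,N+1).
\end{equation}

Put $L_k(z)=k^{1/2}\rho^{-\kappa k}\Lambda_z(w_k)$. By (\ref{eq:series}), $|L_k(z)|\le C$. By (\ref{eq:coef}) and (\ref{eq:hermite}),
\[
L_k(z)=B_1\rho^{-\kappa}k^{1/4}\int_{-\infty}^{\ell_sz}\{(1+\rho^{2\kappa})\chi_k'+(1-\rho^{2\kappa})x\chi_k/2\}\gamma.
\]
Integrate the first term by parts, and apply Lemma \ref{lem:hermite}(b) to $\gamma'$ and $x\gamma$. Uniformly in $z$,
\[
L_k(z)=B_1(\rho^{-\kappa}+\rho^{\kappa})k^{1/4}\chi_k(\ell_sz)\gamma(\ell_sz)+O(k^{-1/2}).
\]
Lemma \ref{lem:hermite}(c) then shows that, on any bounded interval and for all large $n$,
\begin{equation}\label{eq:visible}
L_N(z)^2+L_{N+1}(z)^2\ge c.
\end{equation}

\emph{The alternative.} Write $z(v)=z_{1-a^*}(v)$, and define
\[
h_n(v,u)=\sum_{k=N}^{N+1}L_k\{z(v)\}\{w_k(u)-\bar w_k\}.
\]
Then $\|h_n\|_\infty\le C$ and $\int h_n(v,u)\phi(u)\,du=0$. By (\ref{eq:invisible}), $\|T_th_n(v,\cdot)\|_\phi\le Cn^{-1/2}$ for all $v$. Obtain $\pr_{n,\epsilon}$ by adding $\delta\epsilon\zeta(v)\phi(u)h_n(v,u)$ to $f_0(u,A=a^*,R=0\mid v)$ and changing nothing else. For a small fixed $\delta>0$, Assumption \ref{a:lower} shows that this is a distribution satisfying (i). The distribution of $(V,A,R)$ is unchanged. Integrating the inequality in Assumption \ref{a:lower} also shows that $\zeta\le1$.

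\emph{Distance.} The distribution of one observed record changes only on $\{A=a^*,R=0\}$. On this event, the subdensity of $W$ given $V=v$ is at least $\zeta(v)\phi$ under $\pr_0$, and it changes by $\delta\epsilon\zeta(v)\phi\,T_th_n(v,\cdot)$. The chi-squared divergence for one record is therefore at most
\[
\delta^2\epsilon^2\,\E_0\{\zeta(V)\|T_th_n(V,\cdot)\|_\phi^2\}\le C\delta^2\epsilon^2/n.
\]
The Kullback--Leibler divergence for the sample is then at most $C\delta^2\epsilon^2$. Pinsker's inequality gives (ii) after reducing $\delta$.

\emph{Separation.} The change in $F_{1-a^*}(y)$ is $\delta\epsilon\,\E_0[\zeta(V)\Lambda_{z(V)}\{h_n(V,\cdot)\}]$. By (\ref{eq:invisible}), it equals
\[
\delta\epsilon\sum_{k=N}^{N+1}k^{-1/2}\rho^{\kappa k}\,\E_0\big[\zeta(V)L_k\{z(V)\}^2\big]+O(\epsilon n^{-1/2}).
\]
Choose $L$ with $\E_0[\zeta(V)1\{|z(V)|\le L\}]>0$, and apply (\ref{eq:visible}) and (\ref{eq:N}). In the other arm, the change in $F_{a^*}$ at any threshold is at most $\delta\epsilon\sup_v\|T_th_n(v,\cdot)\|_\phi$ in absolute value. Hence, for $n\ge n_0$ with $n_0$ free of $\epsilon$,
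\begin{equation}\label{eq:shift}
F_{1-a^*}^{\,n,\epsilon}(y)-F_{1-a^*}^{\,0}(y)\ge c\epsilon r_n,\qquad
\|F_{a^*}^{\,n,\epsilon}-F_{a^*}^{\,0}\|_\infty\le C\epsilon n^{-1/2}.
\end{equation}
By (i), $F_a(y)$ and $1-F_a(y)$ remain at least half of their values under $\pr_0$. On this range, $|g'|$ is bounded above and away from zero. Since $n^{-1/2}=o(r_n)$, (iii) follows.

The events $\{|\hat\tau_n-\tau(\pr)|<c_0\epsilon r_n/2\}$ for the two distributions are disjoint. By (ii), their respective probabilities sum to at most $1+\epsilon$, which proves (\ref{eq:twopoint}).

Finally, we verify the claim in Section \ref{sec:ext}. By (\ref{eq:hermite}), a derivative of $\chi_k$ of fixed order is a combination of boundedly many neighboring Hermite functions, with coefficients bounded by a power of $k+1$. Also, $\|\chi_k\|_\infty^2\le2\|\chi_k'\|_\infty\int|\chi_k|\le C(k+1)^{1/2}$. The formulas for $w_k$ and $L_k$ then bound each partial derivative of $h_n$ by a power of $N$, because $z(v)$ is affine. \qed

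\subsection*{S4. Proofs of the corollaries}

For Corollary \ref{cor:diag}, the statement about tests is Theorem \ref{th:lower}(ii). Since $n^{1/2}r_n/\log n\to\infty$, part (iii) shows that the interval contains $\tau(\pr_n)$ with $\pr_0$-probability tending to zero. By (ii), the same is true under $\pr_n$.

For Corollary \ref{cor:pointwise}, note that $\mathcal B$ is an open ball in a Banach space. For each positive integer $M$, let $S_M$ be the set of $\pr\in\mathcal B$ such that
\[
\pr\{|\hat\tau_n-\tau(\pr)|>Mr_n'\}\le1/4\quad\text{for all }n\ge M.
\]
The set in the corollary is contained in $\bigcup_MS_M$. Both $\tau(\pr)$ and, in total variation, the distribution of the sample depend continuously on $\pr$. By Fatou's lemma, $S_M$ is closed in $\mathcal B$. Every $\pr\in\mathcal B$ satisfies Assumption \ref{a:lower} with $\zeta/2$. If $\pr$ were an interior point of $S_M$, its alternatives from Theorem \ref{th:lower} would lie in $S_M$ for some fixed $\epsilon<1/2$ and all large $n$. This contradicts (\ref{eq:twopoint}) once $Mr_n'<c_0\epsilon r_n/2$. So each $S_M$ is nowhere dense, and Baire's theorem gives the last assertion.

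For Corollary \ref{cor:minimax}, Theorem \ref{th:lower}(i) and the preservation of the distribution of $V$ imply that $\pr_{n,\epsilon}\in\mathcal P_\theta$. Now combine (\ref{eq:twopoint}) with Theorem \ref{th:upper}. \qed

\subsection*{S5. Reduction to known outcome parameters}

We show that it suffices to prove Theorems \ref{th:upper} and \ref{th:mi} with the true parameter in place of $\tilde\theta$, provided that the bounds are uniform over nearby parameters with the same relation ($<$, $=$ or $>$) between $s_0$ and $s_1$. The argument is Le Cam's discretization device \citep[Section 5.7]{vdv}. Let $r_n(\theta)$ denote the claimed rate at $\theta$.

By Assumption \ref{a:class} and Chebyshev's inequality, the matrices $n^{-1}\sum_i1(A_i=a)R_iX_iX_i^{\T}$ have eigenvalues bounded away from zero, with probability tending to one uniformly. Given all $(X_i,A_i,R_i)$, the regression errors are independent and normal. Hence the least squares estimator is uniformly root-$n$ consistent. With probability tending to one, the replacement in Step 1 is made if and only if $s=t$, and in that case it preserves root-$n$ consistency.

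Fix $\delta>0$. For large $n$, with probability at least $1-\delta$, the estimate $\tilde\theta$ therefore lies in a nonrandom set $\Theta_n$ of bounded cardinality. Each $\theta'\in\Theta_n$ satisfies $\|\theta'-\theta\|\le Cn^{-1/2}$ and has the same relation between $s_0$ and $s_1$ as $\theta$. Since $\kappa$ is smooth, $r_n(\theta')\asymp r_n(\theta)$.

For $\pr\in\mathcal P_\theta$ and $\theta'\in\Theta_n$, let $\pr'\in\mathcal P_{\theta'}$ have the same $G$. Differentiating $\mu_a$ gives, for $\theta'$ near $\theta$,
\begin{equation}\label{eq:lip}
\sup_y|\mu_a(y,X;\theta')-\mu_a(y,X;\theta)|\le C(1+\|X\|)\|\theta'-\theta\|.
\end{equation}
So the risks under $\pr$ and $\pr'$ differ by $O(n^{-1/2})$ uniformly in $y$. The normal likelihood shows that the Kullback--Leibler divergence between the two samples is at most $Cn\|\theta'-\theta\|^2\le C'$. By the data processing inequality, every event $\mathcal E$, possibly involving auxiliary randomization, satisfies
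\[
\pr(\mathcal E)\le\frac{C'+\log2}{\log\{1/\pr'(\mathcal E)\}}.
\]
Let $\mathcal E$ be the event that the procedure run with $\theta'$ misses the risks of $\pr'$ by more than $Mr_n(\theta')$. The bound for known parameters makes $\pr'(\mathcal E)$, and hence $\pr(\mathcal E)$, uniformly small for large $M$ and $n$. A union bound over $\Theta_n$, followed by $\delta\to0$, completes the reduction.

\subsection*{S6. Proof of Theorem \ref{th:upper}}

Take $\theta$ known. If $s_{a'}\le s_a$, then $h_{aa'}$ lies in $[0,1]$. Given $(X,A=a',R)$, its mean is $T_{s_{a'}}T_d1_{(-\infty,z_a(V)]}(U)=\mu_a(y,X)$. These terms and the complete cases thus contribute no bias and variance $O(n^{-1})$. If $s=t$, there are no other terms.

It remains to treat $s_a=s<t=s_{a'}$. Write $f(u,A=a',R=0\mid v)=w_v(u)\phi(u)$, where $0\le w_v\le K$. By (\ref{eq:dual}),
\[
\E\{1(A=a',R=0)h_{aa'}(z,W)\mid V=v\}=\sum_{k=0}^N\Lambda_z(e_k)\langle e_k,w_v\rangle.
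\]
The target is $\Lambda_z(w_v)$. By Lemma \ref{lem:svd} and (\ref{eq:N}), the bias is at most
\begin{equation}\label{eq:bias}
C\sum_{k>N}\rho^{\kappa k}k^{-1/2}\le CN^{-1/2}\rho^{\kappa N}\le Cr_n,
\end{equation}
uniformly in $z$ and $v$.

For the variance, put $j=N-k$ and use $(N+1)/(k+1)\le j+1$. Since $\sum_j\rho^{(1-\kappa)j}(j+1)^{7/4}<\infty$, we obtain
\begin{equation}\label{eq:noise}
n^{-1/2}\sum_{k=0}^N(N+1-k)\rho^{-k}\sup_z|\Lambda_z(e_k)|
\le Cn^{-1/2}\rho^{-(1-\kappa)N}N^{-3/4}\le Cr_n.
\end{equation}
The subdensity of $W$ given $V$ is at most $K\phi$, and $\|\psi_k\|_\phi=1$. So (\ref{eq:noise}) bounds the standard deviation of the sample average by $Cr_n$.

All constants are uniform in the sense required in S5. Chebyshev's inequality gives the claimed rates for $\hat F_a(y)$. Because $X$ is uniformly tight over $\mathcal P_\theta$, the risks $F_a(y)$ stay in a compact subset of $(0,1)$, and the rates carry over to $\hat\tau$. \qed

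\subsection*{S7. Proof of Theorem \ref{th:mi}}

By S5, let the imputer use the true $\theta$. All bounds below are uniform over the class and over nearby parameters. Since $m$ is fixed, it suffices to consider one completed data set.

\emph{The fitted model.} Fix a half $I$ and a cell $(v,a')$. Let $w\phi$ be the subdensity of $U$ on $\{V=v,A=a',R=0\}$, so that $0\le w\le K$. Each $\hat q_k$ has mean $q_k(w)$ and variance at most $K/|I|$. Hence
\[
\E\{D(w)^2\}\le\frac K{|I|}\sum_{j\ge1}j^{-2}\le C/n.
\]
Replacing $w$ by $\max(w,n^{-1})$ changes each $q_k$ by at most $n^{-1}$, and the latter function can be approximated in $L^2(\phi)$ by admissible step functions. So $D(\hat w)\le D(w)+2/n$, and
\begin{equation}\label{eq:fit}
\max_{k\le N}\frac{|q_k(\hat w-w)|}{N+1-k}=O_\pr(n^{-1/2}).
\end{equation}
For $k>N$, (\ref{eq:dual}) gives $|q_k(\hat w-w)|\le Ck^{1/4}\rho^k$. Parseval's identity and (\ref{eq:N}) yield
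\begin{equation}\label{eq:pred}
\|T_{s_{a'}}(\hat w-w)\|_\phi=O_\pr\{n^{-1/2}(\log n)^{3/2}\}.
\end{equation}

Let $\hat\pr$ be the finite measure on $(X,A,R,Y)$ obtained from $\pr$ by replacing $w$ with $\hat w$ in every cell, while keeping the complete cases and the outcome model. The contribution of cell $(v,a')$ to $\int\mu_a(y,X)\,d(\hat\pr-\pr)$ is
\[
\int_{-\infty}^{z_a(v)}\{T_{s_a}(\hat w-w)\}\phi.
\]
If $s_a\ge s_{a'}$, this is bounded by (\ref{eq:pred}), because $T_{s_a}=T_dT_{s_{a'}}$ and $T_d$ is a contraction. If $s_a<s_{a'}$, expand it by (\ref{eq:series}). The terms with $k\le N$ total $O_\pr(r_n)$ by (\ref{eq:dual}), (\ref{eq:fit}) and (\ref{eq:noise}). The other terms total $O(r_n)$ as in (\ref{eq:bias}). Summing over the cells gives
\begin{equation}\label{eq:model}
\sup_y\Big|\int\mu_a(y,X)\,d\hat\pr-F_a(y)\Big|=O_\pr(r_n).
\end{equation}

\emph{The completed records.} Given the observed data in $I$, the completed records in the other half are independent with a common distribution $\Q$. On the complete cases, $\Q$ and $\hat\pr$ agree. In cell $(v,a')$, let $\varphi$ be the standard bivariate normal density with correlation $(1-s_{a'})^{1/2}$. For the nonrespondents, the densities of $(U,W)$ under $\hat\pr$ and $\Q$ are, respectively,
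\[
\hat w(u)\varphi(u,z)\qquad\text{and}\qquad
\hat w(u)\varphi(u,z)\frac{T_{s_{a'}}w(z)}{T_{s_{a'}}\hat w(z)}.
\]
Their $L^1$ distance is $\int|T_{s_{a'}}(\hat w-w)|\phi$, which is bounded by (\ref{eq:pred}). Both densities are at most $nK^2\varphi$, because $\hat w\ge n^{-1}$. Split the integral according to whether $|u|+|z|\le\log n$. Uniformly over functions $J$ with $|J|\le C(1+|U|+|Y|)^4$, we obtain
\begin{equation}\label{eq:moments}
\int J\,d(\Q-\hat\pr)=O_\pr(\delta_n),\qquad\delta_n=n^{-1/2}(\log n)^6=o(r_n).
\end{equation}
In particular, the fourth moments of $(X,Y)$ under $\Q$ are $O_\pr(1)$.

\emph{The analyst's fit.} Let $\varepsilon=Y-\beta_A^{\T}V-b_AU$. The functions $1(A=a)X\varepsilon$ and $1(A=a)(\varepsilon^2-\sigma_a^2)$ integrate to zero under $\hat\pr$. By (\ref{eq:moments}) and the conditional Chebyshev inequality, their averages over either half of the completed data are $O_\pr(\delta_n)$. In each arm, the completed Gram matrix dominates the complete-case Gram matrix, whose eigenvalues were bounded below in S5. The least squares formulas then show that the analyst's estimate of $\theta$ has error $O_\pr(\delta_n)$. By (\ref{eq:lip}), replacing this estimate with $\theta$ changes the estimated risks by $O_\pr(\delta_n)$ uniformly in $y$.

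\emph{The estimated risks.} With the true $\theta$, the average of $\mu_a(y,X_i)$ over one completed half is the empirical distribution function of $\beta_a^{\T}V_i+b_aU_i$, convolved with $\N(0,\sigma_a^2)$. Apply the Dvoretzky--Kiefer--Wolfowitz inequality conditionally on the observed data in the other half. It shows that this average is within $O_\pr(n^{-1/2})$ of $\int\mu_a(y,X)\,d\Q$, uniformly in $y$. Combining this with (\ref{eq:moments}) and (\ref{eq:model}), and averaging over the two halves, proves the theorem. \qed

\end{document}
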